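# A corrected penalty method with global guarantees for well-conditioned problems with affine and geometric constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalty methods for sparsity or rank constrained problems can end at infeasible points, and their feasible limits are in general only stationary. We remove both defects, at the price of a larger rank, when the side constraint is $G(x)\in C$ with $G$ affine and $C\subset\mathbb R^m$ convex, and the objective has restricted condition number $\kappa$. We add to the objective an explicit spectral function that vanishes on matrices of the prescribed rank $s$. If $k>2\kappa s+\sqrt{2m}$, then every local minimizer of the corrected penalty function over matrices of rank at most $k$ has a penalized objective value no larger than the global minimum of the original problem. For sparsity, the condition is $k>2\kappa s+m$. The result holds for every penalty parameter and for exactly imposed side constraints, without constraint qualifications or genericity. No continuous nonnegative correction independent of the objective lowers the coefficient of either term. We also give a linearly convergent first-order method, and a version of the landscape result for convex combinations of points of an arbitrary closed set.

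**Keywords.** Geometric constraints · Penalty-type methods · Constraint dissolving · Spurious local minimizers · Overparameterization

**AMS subject classifications.** 90C22, 90C26, 90C30

## 1. Introduction

Sparsity and rank constraints rarely come alone. A sparse portfolio must meet a budget, and a low-rank correlation matrix must have a unit diagonal. Such problems take the form
$$
\min\ f(x)\quad\text{s.t.}\quad G(x)\in C,\quad x\in D, \tag{P}
$$
where $C\subset\mathbb R^m$ is closed and convex, while the geometric constraint set $D$ is closed and nonconvex. Projecting onto $D$ is usually cheap, but finding a feasible point of (P) is NP-hard even for affine $G$. We ask how far $D$ must be enlarged before a local method is certain to satisfy $G(x)\in C$ and to reach the optimal value $f^*$ of (P). Three lines of work bear on this question.

The first treats (P) directly, by augmented Lagrangian [10], penalty decomposition [12] or constraint dissolving methods [11, 16, 21, 23]. Our starting point is the work of Jia, Lerch, Streif and Schaller [11]. They prove that feasible accumulation points of their inexact penalty method are M-stationary under a constraint qualification. They obtain feasibility when the penalty values stay bounded, for example when the subproblems are solved globally. Their experiments compare objective values, about which stationarity gives no information.

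The second enlarges the sparsity or rank $s$ in the absence of side constraints. Hard thresholding reaches $f^*$ at level $O(\kappa^2s)$, where $\kappa$ is the restricted condition number [9]. Liu and Barber [15] showed that $(2\kappa-1)s$ is the optimal level for thresholding operators. A conditional hardness result excludes smaller powers of $\kappa$ [14]. For local minimizers of the Burer–Monteiro factorization, Zhang [22] obtained the threshold $(\kappa-1)^2s/4$ when the minimizer over the semidefinite cone has rank $s$. The extension of hard thresholding in [7] admits convex side constraints whose projection preserves supports. It reaches $(1+2\rho)f^*$ for $f\ge0$ at sparsity $O(\kappa^2s/\rho^2)$.

The third concerns linear objectives. Above the Barvinok–Pataki rank, which is about $\sqrt{2m}$ [3, 19], the Burer–Monteiro factorization of a semidefinite program has no spurious local minimizers for generic costs and regular constraints [4]. Genericity cannot simply be dropped [18].

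We obtain one theorem containing both the term $2\kappa s$ and the term $\sqrt{2m}$. To our knowledge, no such guarantee was available for general affine side constraints. Throughout, $G$ is affine, and the main results assume restricted strong convexity and smoothness of $f$. The contributions are as follows.

1. We construct an explicit nonsmooth correction that vanishes on $D$. At rank $k>2\kappa s+\sqrt{2m}$, or sparsity $k>2\kappa s+m$, every second-order stationary point of the corrected penalty function has penalized objective value at most $f^*$ (Theorem 2.5). The level $k$ depends neither on the penalty parameter nor on the conditioning of $G$. Even for $m=0$, this replaces the order $\kappa^2s$ of the uncorrected landscape by $\kappa s$.
2. A first-order method reaches this value at a linear rate (Theorem 3.1). With exactly imposed side constraints and $4\kappa s$ in place of $2\kappa s$, it needs $O(\kappa\log(1/\varepsilon))$ gradients and convex subproblems.
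3. For an arbitrary closed set $D$, the second-order stationary points of a lifted problem obey the same value bound and yield convex combinations of fewer than $4\kappa+2m$ points of $D$ (Theorem 4.1).
4. The coefficient of each term in item 1 is optimal among continuous nonnegative corrections that do not depend on $f$ (Theorem 5.1).

Section 2 introduces the correction and proves the main theorem. Section 3 analyzes the algorithm. Section 4 treats arbitrary closed sets, Section 5 contains examples and lower bounds, and Section 6 concludes.

## 2. Preliminaries

We work in $\mathbb R^{p\times q}$ with the Frobenius norm, put $n:=\min\{p,q\}$, and identify vectors with diagonal matrices. For a cone $\Omega$ from Table 1, let
$$
D_k:=\{X\in\Omega\mid \operatorname{rank}X\le k\}.
$$
Except in Section 4, the geometric constraint set is $D=D_s$ with $s\ge1$. The integer $d(m)$ in the table is the cost of the side constraints. In both matrix cases, $d(m)\le\sqrt{2m}$.

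| Constraint | $\Omega$ | $d(m)$ |
|---|---|---|
| Sparsity | diagonal matrices | $m$ |
| Nonnegative sparsity | nonnegative diagonal matrices | $m$ |
| Low rank | $\mathbb R^{p\times q}$ | largest integer $d\ge0$ with $d(d+3)\le2m$ |
| PSD low rank | positive semidefinite matrices | largest integer $d\ge0$ with $d(d+3)\le2m$ |

*Table 1. The geometric constraints considered.*

### 2.1. Assumptions and stationarity

Let $\mathcal F$ denote the feasible set of (P).

**Assumption 1.**

(a) $G(X)=AX-b$ with a linear map $A$ into $\mathbb R^m$, the set $C$ is closed and convex, and $\mathcal F\ne\emptyset$.

(b) $f$ is differentiable, and there are $0<\mu\le L$ and an integer $k\le n$ such that
$$
\frac\mu2\|Y-X\|^2\le f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle\le\frac L2\|Y-X\|^2 \tag{1}
$$
for all $X,Y\in D_k$.

(c) With $\kappa:=L/\mu$, we have $k>2\kappa s+d(m)$.

The function $f$ need not be convex. By (1), it is coercive on $D_k$, so $f^*$ is attained. For $0<\beta<\infty$, put
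$$
h_\beta(X):=f(X)+\frac\beta2\operatorname{dist}_C^2(G(X)).
$$
We also admit $\beta=\infty$, setting $h_\infty(X):=f(X)$ if $G(X)\in C$ and $h_\infty(X):=\infty$ otherwise. In every case, $h_\beta-f$ is convex and vanishes on $\mathcal F$.

**Definition 2.1.** Let $\Psi$ be a function on a subset $\mathcal S$ of a vector space. A point $X\in\mathcal S$ with $\Psi(X)<\infty$ is *second-order stationary* if
$$
\liminf_{\tau\downarrow0}\frac{\Psi(X+\tau H)-\Psi(X)}{\tau^2}\ge0
$$
for every $H$ such that $X+\tau H\in\mathcal S$ for all small $\tau>0$.

Only straight segments are tested, and every local minimizer passes the test.

### 2.2. A correction for nonconvex sets

For $1\le r\le n$, let $\|Z\|_{[r]}$ be the Euclidean norm of the $r$ largest singular values of $Z$. Define
$$
V_r(X):=\max_Z\big\{2\langle Z,X\rangle-\|Z\|_{[r]}^2\big\}-\|X\|^2, \tag{2}
$$
and let $\mathcal Z_r(X)$ be the set of maximizers. The function $V_r+\|\cdot\|^2$ is the squared spectral $r$-support norm [1, 17], and $V_r$ is the quadratic envelope of the rank constraint [6, 13]. If $X$ has singular values $x_1,\dots,x_n$, put
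$$
t_r(X):=\max\Big\{t\ge0\ \Big|\ \sum_i\min\{t,x_i\}\ge rt\Big\}.
$$
Equality holds in this inequality at $t=t_r(X)$, and $t_r(X)>0$ exactly when $\operatorname{rank}X\ge r$. The following facts are essentially known. Appendix A contains a proof.

**Lemma 2.2.**

(1) $V_r+\|\cdot\|^2$ is convex, and the directional derivative of $V_r$ is
$$
V_r'(X;H)=2\max_{Z\in\mathcal Z_r(X)}\langle Z-X,H\rangle .
$$
Every $Z\in\mathcal Z_r(X)$ satisfies $\|Z\|_{[r]}^2=\langle Z,X\rangle=\|X\|^2+V_r(X)$.

(2) For every $Z\in\mathcal Z_r(X)$, there are $t\ge0$ and simultaneous singular value decompositions $X=\sum_ix_iu_iv_i^T$, $Z=\sum_iz_iu_iv_i^T$ such that $\sum_i\min\{t,x_i\}=rt$ and, for each $i$, either $x_i=z_i$ or $x_i\le z_i\le t$.

(3) Replacing each singular value $x_i$ of $X$ by $\max\{x_i,t_r(X)\}$ gives an element of $\mathcal Z_r(X)$. Hence
$$
V_r(X)=\sum_ix_i\,\big(t_r(X)-x_i\big)_+ . \tag{3}
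$$
In particular, $V_r\ge0$, and $V_r(X)=0$ if $\operatorname{rank}X\le r$.

Our correction combines the envelopes of two different ranks. Put $\ell:=k-s-d(m)$ and $K:=\ell/s$. Assumption 1(c) gives $K>2\kappa-1\ge1$, so we may fix $\delta\in(0,1)$ with
$$
(1-\delta)K>2\kappa-1. \tag{4}
$$
The correction and the corrected penalty function are
$$
R:=\frac\mu4\Big(V_s+(1-\delta)K\,V_\ell\Big),\qquad \Psi_\beta:=h_\beta+R. \tag{5}
$$
Thus $R\ge0$ and $R=0$ on $D$.

Two properties of $R$ drive the analysis. The first is that $R$ grows slowly in the direction of any point of $D$, although the weight of $V_\ell$ is of order $L$.

**Proposition 2.3.** Let $c:=\frac\mu2(1-\frac\delta2)$. For all matrices $X,Y$ and all $\eta\in[0,1)$,
$$
R\big((1-\eta)X+\eta Y\big)\le(1-\delta\eta)R(X)+c\,\eta\Big(\|Y-X\|^2+\frac{V_s(Y)}{1-\eta}\Big). \tag{6}
$$

*Proof.* Put $E:=\|Y-X\|^2+V_s(Y)$. Convexity of $V_s+\|\cdot\|^2$ gives
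$$
V_s'(X;Y-X)\le E-V_s(X). \tag{7}
$$
We claim that
$$
K\,V_\ell'(X;Y-X)\le E+V_s(X)-2K\,V_\ell(X). \tag{8}
$$
Take $Z\in\mathcal Z_\ell(X)$ and the decompositions from Lemma 2.2(2). Since
$$
\sum_i\min\{Kt,x_i\}\ge\ell t=s\cdot Kt,
$$
we have $Kt\le t_s(X)$. The matrix $B:=X+K(Z-X)$ has singular values $x_i+K(z_i-x_i)$. Each of them equals $x_i$ or is at most $Kt$, and is therefore at most $\max\{x_i,t_s(X)\}$. Lemma 2.2(1) and (3) now yield
$$
\|B\|_{[s]}^2\le\|X\|^2+V_s(X).
$$
By (2), we also have $2\langle B,Y\rangle\le\|B\|_{[s]}^2+\|Y\|^2+V_s(Y)$. Using $\langle Z-X,X\rangle=V_\ell(X)$, we obtain
$$
\begin{aligned}
2K\langle Z-X,Y-X\rangle&=2\langle B,Y\rangle-2\langle X,Y\rangle-2KV_\ell(X)\\
&\le E+V_s(X)-2KV_\ell(X).
\end{aligned}
$$
Maximizing over $Z$ proves (8).

The terms $V_s(X)$ in (7) and (8) have opposite signs. Combining the two inequalities with the weights in (5) gives
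$$
R'(X;Y-X)\le cE-\delta R(X).
$$
Apply this at each point of the segment from $X$ to $Y$. The Lipschitz function $\rho(u):=R((1-u)X+uY)$ then satisfies, for almost every $u\in[0,\eta]$,
$$
\frac{d}{du}\Big[(1-u)^{-\delta}\rho(u)\Big]\le c\,(1-u)^{-\delta}\Big((1-u)\|Y-X\|^2+\frac{V_s(Y)}{1-u}\Big).
$$
Integrate over $[0,\eta]$ and multiply by $(1-\eta)^\delta$. Since $(1-\eta)^\delta\le(1-u)^\delta$ and $(1-\eta)^\delta\le1-\delta\eta$, we arrive at (6). ∎

The second property is that, at every point of large rank, $R$ is strongly concave along a segment on which $G$ is constant. We call a singular value of $X$ *small* if it lies in $(0,t_\ell(X))$. The dimension count below goes back to [3, 19]. Versions for relaxed rank and sparsity constraints appear in [20] and [2].

**Proposition 2.4.** Let $1\le\ell\le n$, and let $X\in\Omega$ satisfy $\operatorname{rank}X>\ell+d(m)$. Then there are $H\ne0$ with $AH=0$ and numbers $\tau_-<0<\tau_+$ with the following properties.

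(1) For $\tau\in[\tau_-,\tau_+]$, the matrix $X+\tau H$ lies in $\Omega$ and has rank at most $\operatorname{rank}X$.

(2) For each $r\le\ell$, the function $\tau\mapsto V_r(X+\tau H)+\tau^2\|H\|^2$ is affine on $[\tau_-,\tau_+]$.

(3) Both matrices $X+\tau_\pm H$ have fewer small singular values than $X$.

*Proof.* Let $t:=t_\ell(X)>0$ and $d:=d(m)$, so that $\sum_i\min\{1,x_i/t\}=\ell$. Since $\operatorname{rank}X>\ell$, some singular value is small. Hence at most $\ell-1$ singular values are $\ge t$, and the number $a$ of small ones is at least $d+2$.

Write $U\Lambda W^T$, with $\Lambda\in\mathbb R^{a\times a}$ diagonal, for the part of the singular value decomposition that belongs to the small singular values. In the sparsity cases, take signed coordinate vectors as singular vectors. In the nonnegative and PSD cases, take $U=W$.

Consider $H=USW^T$, where $S$ is symmetric with trace zero, and diagonal in the sparsity cases. These matrices form a space of dimension $a-1>m$ in the sparsity cases. In the matrix cases, the dimension is
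$$
\frac{a(a+1)}2-1\ge\frac{(d+1)(d+4)}2>m .
$$
We can therefore choose $H\ne0$ with $AH=0$.

Let $[\tau_-,\tau_+]$ be the compact interval on which $0\preceq\Lambda+\tau S\preceq tI$. It contains $0$ in its interior, and assertion (1) holds on it. Along this interval, the small singular values are replaced by the eigenvalues of $\Lambda+\tau S$, whose sum is constant. Thus $\sum_i\min\{t',x_i\}$ is unchanged for every $t'\ge t$, and so is $t_r\ge t$ for every $r\le\ell$. In (3), the moving block contributes
$$
t_r\operatorname{tr}\Lambda-\|\Lambda+\tau S\|^2,
$$
which proves assertion (2). At each endpoint, an eigenvalue of $\Lambda+\tau S$ equals $0$ or $t$, which proves assertion (3). ∎

Along this segment, (4) and (5) show that
$$
\tau\mapsto R(X+\tau H)+\frac{\hat L}2\tau^2\|H\|^2\ \text{ is affine},\qquad \hat L:=\frac\mu2\big(1+(1-\delta)K\big)>L. \tag{9}
$$

We call $H$ a *dissolving direction*, for the following reason. Let $\mathcal Q$ be the orthogonal projector onto the space of matrices $USW^T$ used in the proof. The admissible directions are the nonzero elements of the range of $\mathcal Q-\mathcal QA^*(A\mathcal QA^*)^\dagger A\mathcal Q$. This is the formula for the Jacobian of the constraint dissolving mapping of [11, Section 4] at feasible points, composed with $\mathcal Q$ and written with a pseudoinverse. Here it acts only on the small singular values.

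### 2.3. Stationarity implies a global bound

**Theorem 2.5.** Let Assumption 1 hold, let $\beta\in(0,\infty]$, and let $X$ be a second-order stationary point of $\Psi_\beta$ on $D_k$. Then $\operatorname{rank}X\le k-s$ and
$$
h_\beta(X)+\frac{\mu\delta}4\|X-Y\|^2\le f(Y)\qquad\text{for all }Y\in\mathcal F. \tag{10}
$$
In particular, $h_\beta(X)\le f^*$.

*Proof.* Suppose that $\operatorname{rank}X>k-s=\ell+d(m)$, and take $H$ from Proposition 2.4. The corresponding segment lies in $D_k$, and the penalty term is constant on it. By (1) and (9), there is $\alpha\in\mathbb R$ with
$$
\Psi_\beta(X+\tau H)\le\Psi_\beta(X)+\alpha\tau-\frac{\hat L-L}2\tau^2\|H\|^2\qquad\text{for }\tau\in[\tau_-,\tau_+].
$$
One of the directions $\pm H$ then violates Definition 2.1. Hence $\operatorname{rank}X\le k-s$.

Now let $Y\in\mathcal F$ and $H:=Y-X$. Since $\operatorname{rank}Y\le s$, the segment $[X,Y]$ lies in $D_k$. Both inequalities in (1), together with convexity of the penalty term, give
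$$
h_\beta(X+\eta H)\le h_\beta(X)+\eta\Big(f(Y)-h_\beta(X)-\frac\mu2\|H\|^2\Big)+\frac L2\eta^2\|H\|^2
$$
for $\eta\in[0,1)$. Adding (6), with $V_s(Y)=0$ and $R(X)\ge0$, we obtain
$$
\Psi_\beta(X+\eta H)-\Psi_\beta(X)\le\eta\Big(f(Y)-h_\beta(X)-\frac{\mu\delta}4\|H\|^2\Big)+\frac L2\eta^2\|H\|^2 .
$$
Stationarity forces the coefficient of $\eta$ to be nonnegative. This is (10). ∎

Suppose that enlarging $D_s$ to $D_k$ does not lower the optimal value, as is the case in [22]. Then (10) shows that the solution of (P) is the only second-order stationary point of $\Psi_\infty$. In the PSD case, the theorem also covers the local minimizers of $U\mapsto\Psi_\beta(UU^T)$ on $\mathbb R^{p\times k}$, because $U\mapsto UU^T$ is an open map onto $D_k$.

Propositions 2.3 and 2.4 do not involve $f$, and the latter also gives a statement for every linear cost. The idea of forcing rank deficiency by a small perturbation is due to Burer and Monteiro [5], who used a determinant.

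**Corollary 2.6.** Let $\Omega$ be the PSD cone, $f$ linear, $G$ affine, and $C$ nonempty, closed and convex. Let $0<\beta<\infty$, $\gamma>0$ and $k\ge d(m)+2$. Then every second-order stationary point $X$ of
$$
h_\beta(X)+\frac\gamma2\big((\operatorname{tr}X)^2-\|X\|^2\big)
$$
on $D_k$ satisfies $h_\beta(X)\le f(Y)+\gamma\operatorname{tr}X\operatorname{tr}Y$ for all $Y\succeq0$ with $G(Y)\in C$.

*Proof.* By (3), the added term equals $\frac\gamma2V_1$ on $\Omega$. Proposition 2.4 with $\ell=1$ gives $\operatorname{rank}X\le k-1$, as in the previous proof. Testing the directions $\pm X$ and $vv^T$ shows that $S:=\nabla h_\beta(X)+\gamma((\operatorname{tr}X)I-X)$ satisfies $\langle S,X\rangle=0$ and $\langle S,Y\rangle\ge0$. By convexity of $h_\beta$,
$$
f(Y)-h_\beta(X)\ge-\gamma\big(\operatorname{tr}X\operatorname{tr}Y-\langle X,Y\rangle-V_1(X)\big)\ge-\gamma\operatorname{tr}X\operatorname{tr}Y. \qquad ∎
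$$

## 3. Algorithm and convergence

The proof of Theorem 2.5 uses two kinds of moves, and neither requires second derivatives. Algorithm 1 alternates between them. Its data depend on $\beta$ as follows.

- For $\beta<\infty$, put $g:=\nabla h_\beta$, $M:=L+\beta\|A\|^2$ and $\mathcal Y:=D$.
- For $\beta=\infty$, put $g:=\nabla f$, $M:=L$ and $\mathcal Y:=\{Y\in\Omega\mid G(Y)\in C\}$.

Here $\|A\|$ is the operator norm. At an iterate $X^j$, we use the two models
$$
\begin{aligned}
\varphi_j(Y)&:=h_\beta(X^j)+\langle g(X^j),Y-X^j\rangle+\frac\mu2\big(\|Y-X^j\|^2+V_s(Y)\big),\\
\psi_j(X)&:=f(X^j)+\langle\nabla f(X^j),X-X^j\rangle+\frac L2\|X-X^j\|^2+R(X).
\end{aligned}
$$

**Algorithm 1** (Corrected penalty method with dissolving steps).

*Input:* $\beta\in(0,\infty]$, $\varepsilon>0$, and $X^0\in D_{k-s}$ with $h_\beta(X^0)<\infty$. Put $\eta:=\mu\delta/(2M)$. For $j=0,1,\dots$ do:

1. Compute a minimizer $Y^j$ of $\varphi_j$ on $\mathcal Y$, and put $\lambda_j:=\max_{i\le j}\varphi_i(Y^i)$.
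2. If $h_\beta(X^j)\le\lambda_j+\varepsilon$, return $X^j$.
3. Put $X:=(1-\eta)X^j+\eta Y^j$.
4. While $\operatorname{rank}X>k-s$, apply Proposition 2.4 and replace $X$ by an endpoint $X+\tau_\pm H$ with the smaller value of $\psi_j$.
5. Put $X^{j+1}:=X$.

For finite $\beta$, Step 1 is a single projection of $X^j-g(X^j)/\mu$ onto the original set $D$. Steps 1 and 3 are then of the type used by Garber and Wolf [8]. For $\beta=\infty$, Step 1 is a coercive convex program, and a starting point is obtained by applying Proposition 2.4 repeatedly to any point of $\mathcal Y$. By Proposition 2.4(3), the loop in Step 4 ends after at most $n$ passes. We assume that all steps are carried out exactly.

**Theorem 3.1.** Let Assumption 1 hold, and put $\Delta:=\max\{\Psi_\beta(X^0)-\lambda_0,\varepsilon\}$. Algorithm 1 stops at an index
$$
j\le\Big\lceil\frac{2M}{\mu\delta^2}\log\frac\Delta\varepsilon\Big\rceil
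$$
and returns $X^j\in D_{k-s}$ with $h_\beta(X^j)\le f^*+\varepsilon$. If $\beta=\infty$, all iterates satisfy $G(X^j)\in C$.

*Proof.* Step 4 preserves $G(X)$ and membership in $\Omega$. Hence all iterates lie in $D_{k-s}$, and for $\beta=\infty$ they satisfy $G(X^j)\in C$ by convexity of $\mathcal Y$.

A solution $Y^*$ of (P) belongs to $\mathcal Y$, and $V_s(Y^*)=0$. By (1) and convexity of the penalty term, $\varphi_j(Y^*)\le f^*$. Thus $\lambda_j\le f^*$, and the returned point has the asserted value.

It remains to bound the stopping index. Put $H^j:=Y^j-X^j$. By (9), $\psi_j$ is concave on each segment used in Step 4, so this step does not increase $\psi_j$. Apply (1) to $X^j$ and $X^{j+1}$. For finite $\beta$, use also that the penalty term has a $\beta\|A\|^2$-Lipschitz gradient. This gives
$$
\Psi_\beta(X^{j+1})\le h_\beta(X^j)+\eta\langle g(X^j),H^j\rangle+\frac M2\eta^2\|H^j\|^2+R(X^j+\eta H^j).
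$$
The choice of $\eta$ implies $c+M\eta/2=\mu/2$. It also implies $\eta\le\delta/2$, so that $c/(1-\eta)\le\mu/2$. Proposition 2.3 therefore yields
$$
\Psi_\beta(X^{j+1})\le\Psi_\beta(X^j)-\eta\Big(h_\beta(X^j)-\varphi_j(Y^j)+\delta R(X^j)\Big).
$$
If the algorithm does not stop at $j$, then $h_\beta(X^j)-\varphi_j(Y^j)\ge h_\beta(X^j)-\lambda_j>0$. Since $\lambda_{j+1}\ge\lambda_j$, it follows that
$$
\Psi_\beta(X^{j+1})-\lambda_{j+1}\le(1-\delta\eta)\big(\Psi_\beta(X^j)-\lambda_j\big).
$$
As $h_\beta\le\Psi_\beta$, the test in Step 2 succeeds once $(1-\delta\eta)^j\Delta\le\varepsilon$. ∎

If $k\ge4\kappa s+d(m)$, then $\delta=1/2$ satisfies (4). For $\beta=\infty$, the bound then becomes $\lceil8\kappa\log(\Delta/\varepsilon)\rceil$.

Theorems 2.5 and 3.1 bound the penalty values, which is the kind of hypothesis required in [11, Proposition 3.2]. This has the following consequence for increasing penalty parameters.

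**Corollary 3.2.** Let Assumption 1 hold, and let $\beta_i\to\infty$ and $\varepsilon_i\to0$. For each $i$, let $X_i$ be either a second-order stationary point of $\Psi_{\beta_i}$ on $D_k$ or the output of Algorithm 1 for $(\beta_i,\varepsilon_i)$. Then $\{X_i\}$ is bounded, and every accumulation point $\bar X$ satisfies
$$
\bar X\in D_{k-s},\qquad G(\bar X)\in C,\qquad f(\bar X)\le f^*.
$$

*Proof.* We have $X_i\in D_{k-s}$ and $f(X_i)\le h_{\beta_i}(X_i)\le f^*+\varepsilon_i$. Coercivity gives boundedness. Moreover,
$$
\operatorname{dist}_C^2(G(X_i))\le\frac2{\beta_i}\Big(f^*+\varepsilon_i-\min_{D_k}f\Big)\to0 .
$$
The claims follow by passing to the limit. ∎

## 4. Implementation of the correction for arbitrary closed sets

Let $D$ now be any closed subset of a Euclidean space. We replace the enlarged rank by convex combinations of several points of $D$.

Put $N:=\lceil4\kappa\rceil-2$. Consider tuples $\nu=(\nu_1,\dots,\nu_N)$ of finitely supported probability measures on $D$. Let $x_i$ be the mean of $\nu_i$, and put $x=x(\nu):=\frac1N\sum_ix_i$. Define
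$$
V(\nu):=\frac1N\sum_i\int\|y-x\|^2\,d\nu_i(y),\qquad W(\nu):=\frac1N\sum_i\int\|y-x_i\|^2\,d\nu_i(y).
$$
These two variances play the roles of $V_s$ and $KV_\ell$.

Let $\dim\nu$ be the sum of the affine dimensions of the supports of the $\nu_i$, and let $\mathcal M$ be the set of tuples with $\dim\nu\le N+2m$. By Carathéodory's theorem, $x(\nu)$ is a convex combination of at most $N+\dim\nu$ points of $D$.

**Theorem 4.1.** Let Assumption 1(a) hold, and let (1) hold for all pairs of convex combinations of at most $2N+2m$ points of $D$. Let $\beta\in(0,\infty]$, and let $\nu$ be a second-order stationary point on $\mathcal M$ of
$$
\nu\mapsto h_\beta(x(\nu))+\frac\mu4\big(V(\nu)+W(\nu)\big).
$$
Then $x(\nu)$ is a convex combination of fewer than $4\kappa+2m$ points of $D$, and $h_\beta(x(\nu))\le f^*$.

*Proof.* Suppose that $\dim\nu>2m$. Let $E_i$ be the direction space of the affine hull of the support of $\nu_i$, and put $E:=E_1\times\dots\times E_N$. The positive semidefinite form $\xi\mapsto\|\sum_i\xi_i\|^2$ has trace $\dim\nu$ on $E$. The subspace on which $A\sum_i\xi_i=0$ has dimension greater than $\frac12\dim\nu$. It therefore contains $\xi$ with
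$$
\sum_i\|\xi_i\|^2=1,\qquad\Big\|\sum_i\xi_i\Big\|^2<2 .
$$
Choose signed measures $\zeta_i$ on the support of $\nu_i$ with total mass zero and first moment $\xi_i$. For small $|\tau|$, the tuple $\nu+\tau\zeta$ lies in $\mathcal M$, and $G(x)$ is unchanged.

The functions $V+\|x\|^2$ and $W+\frac1N\sum_i\|x_i\|^2$ are linear in $\nu$. By (1), the objective along $\nu+\tau\zeta$ is thus bounded above by a quadratic in $\tau$ that is exact at $\tau=0$. Its leading coefficient is
$$
\Big(\frac L2-\frac\mu4\Big)\frac{\|\sum_i\xi_i\|^2}{N^2}-\frac\mu{4N}<\frac{\mu}{4N^2}\,(4\kappa-2-N)\le0 .
$$
This contradicts stationarity. Hence $\dim\nu\le2m$, which proves the first claim.

Let $y\in\mathcal F$, and replace each $\nu_i$ by $(1-\eta)\nu_i$ plus the mass $\eta$ at $y$. The resulting segment stays in $\mathcal M$. Since $\frac1N\sum_i\|y-x_i\|^2=\|y-x\|^2+V-W$, the derivatives at $\eta=0$ are
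$$
V'=\|y-x\|^2-V,\qquad W'=\|y-x\|^2+V-2W .
$$
The correction thus has derivative at most $\frac\mu2\|y-x\|^2$. As in the proof of Theorem 2.5, the objective changes by at most $\eta(f(y)-h_\beta(x))+O(\eta^2)$. Stationarity gives $h_\beta(x)\le f(y)$. ∎

Stationarity here includes moving a small mass to any point $y\in D$, however distant. For finite $\beta$, the steepest move of the kind used in the proof is found by one projection of $x-\nabla h_\beta(x)/\mu$ onto $D$.

## 5. Examples and lower bounds

Theorem 2.5 applies to two of the test problems in [11].

- For the sparse portfolio problem, $\Omega$ absorbs the sign constraints and $m=1$. If the covariance matrix has restricted condition number $\kappa$, any $k>2\kappa s+1$ suffices.
- For the nearest correlation matrix of order $p$ and rank $s$, we have $\kappa=1$ and $m=p$. Any $k>2s+\sqrt{2p}$ suffices, for every data matrix.

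We now show that the coefficients of the two terms in Assumption 1(c) cannot be lowered. A *competing correction* is any continuous function $\tilde R:D_k\to[0,\infty)$. It may depend on $\mu$, $L$, $s$, $k$ and the constraints, but not on $f$. Part (1) adapts the lower bound for thresholding operators in [15].

**Theorem 5.1.** The following statements hold for each case in Table 1.

(1) Let $m=0$, $p=q\ge k+s$ and $k<(2\kappa-1)s$. For every competing correction, there is a $\mu$-strongly convex $f$ with $L$-Lipschitz gradient such that $f+\tilde R$ has a local minimizer $X$ on $D_k$ with $f(X)>f^*$.

(2) Let $k\ge1$ and $s=1$. There is an affine $G$, with $C=\{0\}$, $\mathcal F\ne\emptyset$ and $d(m)=k$, that has the following property. For every competing correction, there is a quadratic $f$ with $\kappa=1$ such that, for all large finite $\beta$, the function $h_\beta+\tilde R$ has a local minimizer $X$ on $D_k$ with $\|G(X)\|\ge1$.

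(3) For $\tilde R=0$, the failure in (2) already occurs with $m=1$ in the sparsity cases, with $m=k+1$ in the PSD case, and with $m=2k+1$ in the low-rank case.

*Proof.* (1) Let $X$ minimize $\frac L2\|\cdot-I\|^2+\tilde R$ on $D_k$, and put $\Gamma:=L(X-I)$. Choose an orthogonal projector $P\in\Omega$ of rank $s$ with $XP=0$, and let $Y:=\kappa P\in D_s$. Since $\operatorname{tr}X\le\sqrt k\,\|X\|$,
$$
\begin{aligned}
\langle\Gamma,Y-X\rangle+\frac\mu2\|Y-X\|^2&=-\frac{L\kappa s}2+L\operatorname{tr}X-\Big(L-\frac\mu2\Big)\|X\|^2\\
&\le\frac{L\kappa}2\Big(\frac k{2\kappa-1}-s\Big)<0 .
\end{aligned}
$$
Let $\omega(r):=r^2/2$ for $r\le\epsilon$ and $\omega(r):=\epsilon r-\epsilon^2/2$ for $r>\epsilon$. The function
$$
f(Z):=\langle\Gamma,Z-X\rangle+\frac\mu2\|Z-X\|^2+(L-\mu)\,\omega(\|Z-X\|)
$$
is $\mu$-strongly convex and has an $L$-Lipschitz gradient. Near $X$, it differs from $\frac L2\|\cdot-I\|^2$ by a constant, so $X$ is a local minimizer of $f+\tilde R$. For small $\epsilon>0$, we have $f(Y)<0=f(X)$.

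(2) Take $p=q=k+1$. With $X_1\in\mathbb R^{k\times k}$, write
$$
X=\begin{pmatrix}X_1&v\\ w^T&\theta\end{pmatrix},\qquad G_1(X):=\frac{X_1+X_1^T}2-\frac{\operatorname{tr}X_1}k\,I,
$$
and put $G(X):=(G_1(X),v,w,\theta-1)$. On the span of $\Omega$, this map takes values in a Euclidean space of dimension $m=k$ in the sparsity cases, $m=k(k+3)/2$ in the PSD case, and $m=k(k+5)/2$ in the low-rank case. In each case $d(m)=k$. The matrix $\operatorname{diag}(0,\dots,0,1)$ is feasible.

Let $\mathcal S\subset D_k$ consist of those $X\in\Omega$ for which $G_1(X)$, $v$, $w$ and $\theta$ vanish. Put
$$
f(X):=\frac\mu2\|X-\alpha\operatorname{diag}(I_k,0)\|^2 .
$$
The minimizers of $f+\tilde R$ on $\mathcal S$ form a nonempty compact set $\mathcal S^*$. For large $\alpha$, comparison with the point $5\operatorname{diag}(I_k,0)$ shows that $\operatorname{tr}X_1\ge4k$ on $\mathcal S^*$. The symmetric part of $X_1$ is then at least $4I$.

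Hence $\|X_1^{-1}\|_{\mathrm{op}}\le1/2$ on a compact neighborhood $\mathcal U$ of $\mathcal S^*$ in $D_k$. On $\mathcal U$, the rank constraint gives $\theta=w^TX_1^{-1}v$, and therefore
$$
\|G(X)\|^2\ge1+\|G_1(X)\|^2+\tfrac12\big(\|v\|^2+\|w\|^2\big).
$$
Thus $\|G\|\ge1$ on $\mathcal U$, with equality exactly on $\mathcal U\cap\mathcal S$.

Let $X_\beta$ minimize $h_\beta+\tilde R$ on $\mathcal U$. Comparison with a point of $\mathcal S^*$ gives $(f+\tilde R)(X_\beta)\le\min_{\mathcal S}(f+\tilde R)$, and $\|G(X_\beta)\|\to1$ as $\beta\to\infty$. All accumulation points of $X_\beta$ therefore lie in $\mathcal S^*$. For large $\beta$, the point $X_\beta$ is interior to $\mathcal U$ relative to $D_k$, so it is a local minimizer on $D_k$.

(3) Omit $G_1$ from the definitions of $G$ and $\mathcal S$, and take $\alpha=4$. Then $\mathcal S^*=\{4\operatorname{diag}(I_k,0)\}$, and the rest of the argument is unchanged. ∎

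For $s=\kappa=1$, the guarantee holds at $k=d(m)+3$ and can fail for every competing correction at $k=d(m)$. Part (3) shows that the square root in the matrix cases is due to the correction. It also shows that an affine $G$ alone does not make the limits of a penalty method feasible when the geometric constraint set is nonconvex.

## 6. Conclusions

For affine side constraints and well-conditioned objectives, a correction built from two quadratic envelopes gives every second-order stationary point a global value guarantee. The conditioning of the objective multiplies the required rank, while the side constraints only add to it.

The resulting points generally lie in the enlarged set and not in $D$. We have shown that each term of the bound is sharp separately, but not that their sum is. Nonlinear side constraints and the numerical performance of Algorithm 1 have not been studied here.

## Appendix A. Analysis of the envelopes

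*Proof of Lemma 2.2.* Since $\|\cdot\|_{[r]}$ is a norm, the set $\mathcal Z_r(X)$ is nonempty and compact. The maximum in (2) is a finite convex function of $X$ with subdifferential $2\mathcal Z_r(X)$. This gives the formula for $V_r'$. Optimality of $Z$ among its scalar multiples gives $\|Z\|_{[r]}^2=\langle Z,X\rangle$, and assertion (1) follows.

By the Eckart–Young theorem,
$$
\|Z\|_{[r]}^2=\max\big\{2\langle Z,Y\rangle-\|Y\|^2\ \big|\ \operatorname{rank}Y\le r\big\},
$$
and the maximizers are the truncations of singular value decompositions of $Z$ to $r$ largest terms. By Danskin's theorem, $Z\in\mathcal Z_r(X)$ if and only if $X$ is a convex combination of such truncations.

Let $t$ be the $r$-th largest singular value of $Z$. Let $Z_>$ be the part of $Z$ with singular values above $t$, let $a$ be its rank, and let $tUW^T$ be the part with singular value $t$. The truncations are the matrices $Z_>+tU\Pi W^T$, where $\Pi$ is an orthogonal projector of rank $r-a$. Hence $Z\in\mathcal Z_r(X)$ implies
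$$
X=Z_>+tUTW^T,\qquad 0\preceq T\preceq I,\qquad\operatorname{tr}T=r-a .
$$
Diagonalizing $T$ proves assertion (2).

For assertion (3), put $t:=t_r(X)$ and $z_i:=\max\{x_i,t\}$. If $t=0$, then $\operatorname{rank}X<r$, and $Z=X$ is its own truncation. If $t>0$, the numbers $\theta_i:=x_i/z_i\in[0,1]$ sum to $r$ and equal $1$ whenever $z_i>t$. The vector $\theta$ is a convex combination of zero-one vectors with the same two properties, and each of these selects $r$ largest entries of $z$. Thus $Z\in\mathcal Z_r(X)$.

Formula (3) is now the identity $V_r(X)=\langle Z-X,X\rangle$. Finally, if $\operatorname{rank}X\le r$, no positive singular value lies below $t_r(X)$, so $V_r(X)=0$. ∎
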